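# Tractability of the Capped Hose Model on Bipartite Supports of Bounded Degree and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capped hose model of robust network design, a network must support every traffic pattern that obeys an upper bound at each terminal and an upper bound on each pair of terminals. The pairs that may communicate form the *support graph*. Bosman and Olver solved the problem for unit capacities when this graph is a cycle or a tree of bounded degree. They asked whether their embedding algorithm remains optimal on cycles with arbitrary capacities.

We give an exact polynomial-time algorithm, for arbitrary capacities, whenever the support graph is bipartite and has bounded degree and bounded treewidth. Dropping either bound makes the problem NP-hard. We also show that the embedding algorithm is optimal on all even cycles, and on odd cycles with uniform capacities. On other odd cycles, of length $k$, we prove only that it is within a factor $1+1/k$ of optimal.

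**Keywords and phrases** robust network design, VPN problem, capped hose model, treewidth

## 1 Introduction

In robust network design [2], capacity has to be reserved before the traffic is known. We are given a graph $G=(V,E)$ with a cost per unit of capacity on each edge, a set $W$ of terminals, and a universe of possible demands between terminals. Routing is single-path and oblivious: each pair of terminals is assigned one path in advance. Each edge must then receive enough capacity for the worst demand in the universe.

In the *hose model* [6, 8], the only restriction is that terminal $i$ takes part in at most $b_i$ units of traffic. Goyal, Olver and Shepherd [10] showed that the resulting *VPN problem* is polynomially solvable. The *capped hose model* of Fréchette et al. [9] adds a cap $d_{ij}$ on the traffic between $i$ and $j$. The pairs with $d_{ij}>0$ are the edges of the *support graph* $H$ on $W$. This model contains the Steiner tree problem already when $H$ is a star [9], so one would like to know which supports are tractable.

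Bosman and Olver [4] studied the *masked VPN problem*, in which all $b_i$ and all positive $d_{ij}$ equal 1. Their main theorem is that it is polynomially solvable when $H$ is a cycle. They also solved it for trees of bounded degree, and remarked that the tree result extends to general capacities. They left cycles with general capacities open. We are not aware of later progress on these exact algorithms.

Our main result allows general capacities and a much larger class of supports. It makes no structural assumption on the network $G$. Let $n=|V|$.

▶ **Theorem 1.** *Fix $\Delta,w\ge1$. If $H$ is bipartite, with maximum degree at most $\Delta$ and treewidth at most $w$, then the capped hose problem with arbitrary $\boldsymbol b$ and $\boldsymbol d$ is solvable exactly in polynomial time. The running time is $n^{O(\Delta w)}$ times a polynomial in the input size.*

This covers even cycles and bounded-degree trees. It also covers supports with many overlapping cycles, such as grids of fixed height and bipartite series-parallel graphs of bounded degree. The algorithm rests on a structure theorem valid for every bipartite support: some optimal solution consists of one tree per terminal and one connecting path per pair (Theorem 4).

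For cycles the algorithm takes a simple form. Number the terminals $1,\dots,k$ cyclically and write $d_i=d_{i,i+1}$. We may assume $d_i\le\min(b_i,b_{i+1})$, since truncating the caps does not change the universe. The *embedding algorithm* of [4] chooses hubs $h_i\in V$ attaining

$$\mathrm{EMB}=\min_{h_1,\dots,h_k}\ \sum_{i=1}^k \big(b_i\,\mathrm{sp}(i,h_i)+d_i\,\mathrm{sp}(h_i,h_{i+1})\big),$$

where $\mathrm{sp}$ is the shortest path distance in $G$. It then routes along shortest paths through $i,h_i,h_{i+1},i+1$, at cost at most EMB. Bosman and Olver ask whether this is always optimal. Let OPT denote the optimal cost.

▶ **Theorem 2.** *Let $H$ be a cycle of length $k$, with $d_i\le\min(b_i,b_{i+1})$ for all $i$.*

1. *If $k$ is even, then $\mathrm{EMB}=\mathrm{OPT}$.*
2. *If all $b_i$ are equal and all $d_i$ are equal, then $\mathrm{EMB}=\mathrm{OPT}$.*
3. *In every case, $\mathrm{EMB}\le(1+1/k)\,\mathrm{OPT}$.*

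Part 1 answers their question for even cycles. Their main theorem is the case $b_i=d_i=1$ of part 2. We do not settle the question for odd cycles with non-uniform capacities.

Stars show that the degree bound in Theorem 1 cannot be dropped unless P = NP. The same holds for the treewidth bound.

▶ **Theorem 3.** *The masked VPN problem is NP-hard for bipartite $H$ of maximum degree 3.*

## 2 Problem definition and preliminaries

An instance consists of a connected graph $G$ with nonnegative edge costs $c$, a support graph $H$, and positive capacities $b_i$ for $i\in W$ and $d_{ij}$ for $ij\in E(H)$. All numbers are rational. Each terminal is located at a vertex of $G$, and several terminals may share a location. The universe is

$$\mathcal U=\Big\{D\in\mathbb R_+^{E(H)}:\ \sum_{j:\,ij\in E(H)} D_{ij}\le b_i\ \ \forall i\in W,\quad D_{ij}\le d_{ij}\ \ \forall ij\in E(H)\Big\}.$$

A *routing* assigns an $i$-$j$-path $P_{ij}$ to each $ij\in E(H)$. We take these paths to be simple, as shortcutting never hurts. Let $H_e$ be the set of pairs whose path uses the edge $e$. The routing costs $\sum_e c(e)u(e)$, where

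$$u(e)=\max_{D\in\mathcal U}\ \sum_{ij\in H_e}D_{ij}.\tag{1}$$

As in [1, 4, 10, 11], we work with the dual of this linear program:

$$u(e)=\min\Big\{\sum_i b_i\,y_i(e)+\sum_{ij}d_{ij}\,z_{ij}(e):\ y_i(e)+y_j(e)+z_{ij}(e)\ge1\ \ \forall ij\in H_e,\ \ y,z\ge0\Big\}.\tag{2}$$

An integral solution of (2) has a useful reading. Terminal $i$ can buy an edge for all of its pairs at rate $b_i$, and a pair can buy an edge for itself at rate $d_{ij}$.

A *connected solution* consists of a tree $T_i\ni i$ for each terminal and a path $Z_{ij}$ from $T_i$ to $T_j$ for each $ij\in E(H)$. These trees and paths may be single vertices. The cost is

$$\sum_i b_i\,c(T_i)+\sum_{ij}d_{ij}\,c(Z_{ij}).$$

▶ Remark. With unit capacities, $Z_{ij}$ can be added to $T_i$ at no extra cost, so that adjacent trees intersect. Iglesias et al. [12] study the design of such overlapping trees, with connectivity imposed as a requirement; the link to the masked VPN problem was noted in [4]. Theorem 4 shows that for bipartite $H$ this requirement does not change the optimum.

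## 3 The bipartite case

The main technical result needs no bound on degree or treewidth.

▶ **Theorem 4** (Connected solution)**.** *If $H$ is bipartite, then for all $\boldsymbol b$ and $\boldsymbol d$ the cheapest connected solution has cost exactly OPT.*

### 3.1 Overview

For bipartite $H$ the program (2) has an integral optimum, so each terminal buys a set of edges. The difficulty is that this set may have components that do not contain the terminal. We remove them with two operations. A component can be *dissolved*, so that every pair using it pays for it separately. Components of one terminal can also be *merged*, by buying what lies between them.

We dissolve components on one side of the bipartition and merge components on the other. A counting argument that ignores edge costs decides which side does which. Kruskal's algorithm then turns the count into a bound on the cost.

### 3.2 Integrality

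Below, a *subgraph* of $G$ has at least one vertex and may contain repeated edges. Its cost counts multiplicities, and taking a union adds them.

▶ **Definition 5.** A *configuration* consists of the following.

- Each terminal $i$ owns a finite family of connected subgraphs, called *pieces*. One of them is designated as the *root* $R_i$, and contains $i$. The others are *floating*.
- Each $ij\in E(H)$ has a *chain*. This is a sequence of distinct pieces, each owned by $i$ or $j$, that starts with $R_i$ and ends with $R_j$. Between every two consecutive pieces is a *connector*: a connected subgraph sharing a vertex with each of them.

A piece $F$ of $i$ contributes $b_i\,c(F)$ to the cost. A connector $s$ on the chain of $ij$ contributes $d_{ij}\,c(s)$.

Pieces and connectors are labelled objects, and may overlap or coincide in $G$. A piece can lie on several chains, but a connector belongs to one position on one chain.

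Sometimes a sequence will satisfy the definition of a chain except that a piece occurs twice. We then delete everything after its first occurrence, up to and including its last occurrence, and repeat as necessary. We call this *shortcutting*. It produces a chain, and every surviving connector keeps its two neighbouring pieces.

▶ **Lemma 6.** *For any $H$, every configuration yields a routing of no greater cost. Conversely, a routing for which (2) has an integral optimum on every edge yields a configuration of no greater cost.*

**Proof.** Given a configuration, choose $P_{ij}$ inside the union of the chain of $ij$. Let $y_i(e)$ count the copies of $e$ in pieces of $i$, and let $z_{ij}(e)$ count those in connectors of $ij$. These values are feasible for (2), which proves the first claim.

For the converse, we can take optimal solutions of (2) with values in $\{0,1\}$. Let the pieces of $i$ be the components of $(V,\{e:y_i(e)=1\})$, the root being the one containing $i$. Walk along $P_{ij}$. Every edge with $z_{ij}(e)=0$ lies in a piece of $i$ or $j$, and we record one such piece. Put $R_i$ at the start of the list and $R_j$ at the end. Consecutive entries are joined by subpaths of $P_{ij}$, possibly trivial, on which $z_{ij}=1$. These subpaths are edge-disjoint. Use them as connectors, and shortcut. ◀

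A connected solution is a configuration without floating pieces, so it costs at least OPT. Conversely, a configuration without floating pieces gives a connected solution after redundant edges are discarded.

If $H$ is bipartite, the constraint matrix of (2) consists of the incidence matrix of a bipartite graph together with unit columns. It is totally unimodular, so by Lemma 6 the cheapest configuration costs OPT.

### 3.3 Structure theorem

The two operations are defined for any $H$.

**Dissolving.** Let $F$ be a floating piece of $i$. On each chain containing $F$, replace $F$ and its two neighbouring connectors by their union, which becomes one connector. Then delete $F$. The cost changes by $\varepsilon(F)\,c(F)$, where the *excess* of $F$ is

$$\varepsilon(F)=\sum_{j:\ F\text{ is on the chain of }ij}d_{ij}\ -\ b_i.$$

The excesses of the other pieces are unchanged.

**Merging.** A *bend* is a connector whose two neighbouring pieces have the same owner. For a bend $s$ between pieces of $j$ on the chain of $ij$, write $b_s=b_j$ and $d_s=d_{ij}$.

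Regard a set $S$ of bends as the edge set of a multigraph whose vertices are the pieces. All pieces in a component of this multigraph have the same owner. Let $M$ be a maximal forest in $S$. Replace each component by a single piece, namely the union of its pieces and of its bends in $M$. The new piece is a root if the component contained a root.

Substitute the new pieces into all chains, and shortcut. Each bend in $S$ now has the same piece on both sides, so it does not survive. The cost therefore increases by at most

$$\sum_{s\in M}b_s\,c(s)-\sum_{s\in S}d_s\,c(s).\tag{3}$$

If $S\neq\emptyset$, the number of pieces decreases.

Call a configuration *reduced* if it has minimum cost and, subject to this, as few pieces as possible. One exists, because all costs are nonnegative integer multiples of a fixed positive rational. In a reduced configuration every floating piece has positive excess, since otherwise we could dissolve it.

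▶ **Lemma 7** (Structure Lemma)**.** *If $H$ is bipartite, a reduced configuration has no floating pieces.*

The proof uses the standard threshold analysis of the greedy algorithm [7]. The choice of the set $S$ resembles the choice of a dense subgraph in tree packing arguments [13].

**Proof.** Suppose there is a floating piece. Let $A$ and $B$ be the sides of $H$, and let $\mathcal F_A$ and $\mathcal F_B$ be their sets of floating pieces. Name the sides so that the total excesses satisfy $\varepsilon(\mathcal F_B)\ge\varepsilon(\mathcal F_A)$. Excesses are positive, so $\mathcal F_B\ne\emptyset$.

Consider the chain of $ij$, with $i\in A$ and $j\in B$. A *segment* $s$ is the part of this chain strictly between one piece of $j$ and the next piece of $j$. It consists of connectors and possibly some floating pieces of $i$. Let $L(s)$ be the sum of $c(\cdot)$ over these connectors and pieces, and put $b_s=b_j$ and $d_s=d_{ij}$. The set $\mathcal S$ of all segments is nonempty. We regard it as the edge set of a multigraph on the pieces owned by $B$.

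For $S\subseteq\mathcal S$, define the following.

- $d(S)=\sum_{s\in S}d_s$.
- $\rho(S)=\sum_{s\in M}b_s$, where $M$ is a maximal forest in $S$. The choice of $M$ does not matter, because $b_s$ is constant on each component.
- $N(S)\subseteq\mathcal F_A$ is the set of pieces lying inside segments of $S$.

Finally, let
$$\varphi(S)=d(S)-\rho(S)-\varepsilon(N(S)).$$

*We claim that $\varphi(\mathcal S)\ge0$.* Let $\beta$ be the sum, over $F\in\mathcal F_B$, of the hose capacity of the owner of $F$. A chain containing $r$ floating pieces of its terminal in $B$ has exactly $r$ segments. Hence $d(\mathcal S)=\varepsilon(\mathcal F_B)+\beta$. A forest on the pieces of $j$ has at most as many edges as $j$ has floating pieces, so $\rho(\mathcal S)\le\beta$. Therefore
$$\varphi(\mathcal S)\ge\varepsilon(\mathcal F_B)-\varepsilon(\mathcal F_A)\ge0.$$

Since $\varphi(\emptyset)=0$, the maximum of $\varphi$ over all subsets of $\mathcal S$ is attained by some nonempty set $S$. For $t\ge0$ let $S_t=\{s\in S:L(s)\le t\}$. Run Kruskal's algorithm on $S$ with lengths $L$. It returns a forest $M$ such that $M\cap S_t$ is a maximal forest in $S_t$ for every $t$.

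Dissolve all pieces in $N(S)$. Each $s\in S$ becomes a bend of cost $L(s)$. Merge these bends using $M$. By (3), the two steps together save at least

$$\Gamma=\sum_{s\in S}d_sL(s)-\sum_{s\in M}b_sL(s)-\sum_{F\in N(S)}\varepsilon(F)\,c(F).$$

The first two sums can be written as

$$\sum_{s\in S}d_sL(s)=\int_0^\infty\big(d(S)-d(S_t)\big)\,dt,\qquad \sum_{s\in M}b_sL(s)=\int_0^\infty\big(\rho(S)-\rho(S_t)\big)\,dt.$$

A piece with $c(F)>t$ cannot lie in a segment of $S_t$. As excesses are positive, this gives

$$\sum_{F\in N(S)}\varepsilon(F)\,c(F)\le\int_0^\infty\big(\varepsilon(N(S))-\varepsilon(N(S_t))\big)\,dt.$$

By the choice of $S$,

$$\Gamma\ge\int_0^\infty\big(\varphi(S)-\varphi(S_t)\big)\,dt\ge0.$$

The new configuration has fewer pieces and no greater cost, a contradiction. ◀

Together with Section 3.2, this proves Theorem 4.

### 3.4 From a connected solution to an algorithm

The algorithm extends the dynamic program for trees in [4].

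**Proof of Theorem 1.** Let $\mathrm{St}(X)$ be the minimum cost of a Steiner tree on $X\subseteq V$. In a connected solution, call the ends of $Z_{ij}$ the *hubs* $h_{ij}\in T_i$ and $h_{ji}\in T_j$. Once the hubs are fixed, it is best to use minimum Steiner trees and shortest paths. So Theorem 4 gives

$$\mathrm{OPT}=\min_{\boldsymbol h}\ \sum_{i\in W}b_i\,\mathrm{St}\big(\{i\}\cup\{h_{ij}:ij\in E(H)\}\big)+\sum_{ij\in E(H)}d_{ij}\,\mathrm{sp}(h_{ij},h_{ji}).\tag{4}$$

Call $(h_{ij})_j$ the *state* of terminal $i$. Each terminal has at most $n^\Delta$ states. Every term of (4) depends on the state of one terminal or on the states of two adjacent terminals. Each Steiner tree instance has at most $\Delta+1$ terminals, so all terms can be tabulated with the Dreyfus–Wagner algorithm [5].

Compute a rooted tree decomposition of $H$ of width at most $w$, with $O(|W|)$ bags [3]. Assign each term of (4) to one bag containing the terminals on which it depends. For a bag $X$ and a choice $\sigma$ of states for its terminals, let $f(X,\sigma)$ be the sum of the terms assigned to $X$. Let $\zeta(X,\sigma)$ be the minimum total of the terms assigned to $X$ and its descendants, given $\sigma$. The bags containing any one terminal form a subtree, so

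$$\zeta(X,\sigma)=f(X,\sigma)+\sum_{X'\text{ child of }X}\min\{\zeta(X',\sigma'):\sigma'\text{ agrees with }\sigma\text{ on }X\cap X'\}.$$

There are at most $n^{\Delta(w+1)}$ entries per bag. Backtracking gives optimal hubs, and Lemma 6 turns the resulting connected solution into an optimal routing. ◀

Without bipartiteness, the same algorithm still gives an approximation.

▶ **Corollary 8.** *The capped hose problem has a polynomial-time 2-approximation for supports of bounded degree and bounded treewidth.*

**Proof.** Replace each terminal $i$ by copies $i',i''$ at the same location, and each pair $ij$ by the pairs $i'j''$ and $i''j'$, keeping all capacities. The new support is bipartite and has the same maximum degree. If $H$ has treewidth $w$, it has treewidth at most $2w+1$.

Given a valid demand of the new instance, averaging over the two copies of each pair gives a demand in $\mathcal U$. So routing both copies along $P_{ij}$ shows that the new optimum is at most $2\,\mathrm{OPT}$.

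Solve the new instance, and keep the path of one copy of each pair. Any $D\in\mathcal U$, placed on the chosen copies, is valid for the new instance. The resulting routing therefore costs at most the new optimum. ◀

## 4 The cycle case

In this section $H$ is a cycle, indices are taken modulo $k$, and $d_i\le\min(b_i,b_{i+1})$.

▶ **Lemma 9.** *The cheapest connected solution has cost EMB.*

**Proof.** Any hubs $h_1,\dots,h_k$ define a connected solution, with shortest paths as the $T_i$ and $Z_{i,i+1}$.

Conversely, take a connected solution. Let $h_i$ be the median in $T_i$ of the vertices $i$, $h_{i,i-1}$ and $h_{i,i+1}$. The paths in $T_i$ from $h_i$ to these three vertices are edge-disjoint, and $b_i\ge d_{i-1},d_i$. Hence

$$b_i\,c(T_i)\ge b_i\,\mathrm{sp}(i,h_i)+d_{i-1}\,\mathrm{sp}(h_i,h_{i,i-1})+d_i\,\mathrm{sp}(h_i,h_{i,i+1}).$$

Add $d_i\,c(Z_{i,i+1})$, sum over $i$, and apply the triangle inequality. ◀

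Thus $\mathrm{EMB}\ge\mathrm{OPT}$, and Theorem 2(1) follows from Theorem 4. The hubs can be found in $O(kn^3)$ arithmetic operations, by trying each $h_1$ and running a dynamic program along the cycle.

For odd $k$, the program (2) need not have an integral optimum. We deal with this by a weighted version of [4, Lemma 4].

▶ **Lemma 10.** *For every cycle $H$, the cheapest configuration costs OPT.*

**Proof.** Take an optimal routing. By Lemma 6, we may assume that (2) has no integral optimum for some edge $e$. Then $H_e$ is not bipartite, so it is the whole cycle.

Fixing any one $y_j(e)$ to zero leaves a totally unimodular system, since the remaining $y$-columns form a submatrix of the incidence matrix of a path. So an optimal solution of (2) has $y_j(e)>0$ for every $j$. By complementary slackness, some $D\in\mathcal U$ satisfies $D_{j-1,j}+D_{j,j+1}=b_j$ for every $j$.

Let $v$ be an end of $e$. Every routing path passes through $v$, so

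$$\mathrm{OPT}\ge\sum_jD_{j,j+1}\,c(P_{j,j+1})\ge\sum_jD_{j,j+1}\big(\mathrm{sp}(j,v)+\mathrm{sp}(j+1,v)\big)=\sum_jb_j\,\mathrm{sp}(j,v).$$

The right-hand side is the cost of the connected solution in which each terminal buys a shortest path to $v$. ◀

The last step of the next proof adapts the rotation of Bosman and Olver [4, Lemma 13]. When $d<b$, a rotation in one direction can increase the cost, so we average over both directions.

**Proof of Theorem 2(2).** Write $b_i=b$ and $d_i=d\le b$. By Lemmas 9 and 10, it suffices to show that a reduced configuration has no floating piece. Suppose it has one. Excesses are positive and $d\le b$. So every floating piece lies on both chains of its owner, and has excess $2d-b>0$.

*There are no bends.* Suppose $s$ is a bend between pieces $F$ and $F'$ of terminal $j$. Both pieces also lie on the other chain of $j$. Dissolve all pieces strictly between them on that chain. This leaves a second bend $s'$ between $F$ and $F'$, and increases the cost by at most $(2d-b)\,c(s')$. Now merge $\{s,s'\}$, taking the cheaper bend as the forest. By (3), the total increase is at most

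$$b\min\{c(s),c(s')\}-d\,c(s)-(b-d)\,c(s')\le0.$$

This contradicts the configuration being reduced.

Owners therefore alternate along every chain. It follows that all terminals have the same positive number of floating pieces. Let $C_j$ be the chain from $R_j$ to $R_{j+1}$. Let $x_j$ and $x'_j$ be its first and last connectors, which are distinct. Let $F_{j+1}$ be its second piece, a floating piece of $j+1$. Put $X=\sum_jc(x_j)$ and $X'=\sum_jc(x'_j)$.

*Rotation.* Make the following changes for all $j$ simultaneously.

- The root of $j$ becomes $R'_j=R_j\cup x_j\cup F_{j+1}$.
- The floating pieces of $j+1$ other than $F_{j+1}$ pass to $j$.
- The new chain for the pair $j,j+1$ is the part of $C_{j+1}$ from $F_{j+1}$ back to $F_{j+2}$, with these two ends replaced by $R'_j$ and $R'_{j+1}$.

Both $F_{j+1}$ and $F_{j+2}$ do lie on $C_{j+1}$. The pieces between them were floating pieces of $j+1$ or $j+2$, and now belong to $j$ or $j+1$. So we obtain a configuration, and it has fewer pieces.

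No $x_j$ or $x'_j$ is a connector any more, and every other connector is used at most once. The cost thus increases by at most $bX-d(X+X')$. By symmetry, rotating in the opposite direction increases it by at most $bX'-d(X+X')$. These two bounds sum to $(b-2d)(X+X')\le0$. So one of the rotations does not increase the cost, a contradiction. ◀

**Proof of Theorem 2(3).** By Lemma 10, there is a configuration of cost OPT. The floating pieces of some terminal $j$ contribute at most $\mathrm{OPT}/k$ to its cost. Each of them has excess at most $d_{j-1}+d_j-b_j\le b_j$. Dissolving them all therefore increases the cost by at most $\mathrm{OPT}/k$.

Let $v^-$ and $v^+$ be vertices at which $R_j$ meets its neighbouring connectors on the chains to $j-1$ and $j+1$. Replace $j$ by two terminals located at $v^-$ and $v^+$, with hose capacities $d_{j-1}$ and $d_j$. Each inherits one pair of $j$, and has a single vertex as its root. The support is now a path, and we have a configuration for it of cost at most $(1+1/k)\,\mathrm{OPT}-b_j\,c(R_j)$.

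By Lemma 6 and Theorem 4, this path instance has a connected solution of no greater cost. Absorb the trees of the two new terminals into their connectors, which are charged at the same rates. Restore $R_j$. This gives a configuration for the cycle that has no floating pieces and costs at most $(1+1/k)\,\mathrm{OPT}$. Lemma 9 completes the proof. ◀

## 5 The case of unbounded treewidth

**Proof of Theorem 3.** Satisfiability is NP-complete when every clause has two or three variables and every variable occurs at most three times [14]. By repeatedly removing variables that occur at most once, along with their clauses, we may assume that each variable occurs two or three times. Treating components separately, we may also assume that the variable-clause incidence graph is connected.

Obtain $H$ by replacing each edge of the incidence graph with a path of length 3. Then $H$ is bipartite, all its degrees are 2 or 3, and its girth is at least 12. Let $m=|E(H)|$.

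We give each terminal a set of *labels*. For a variable, and for the subdividing vertices on its edges, the labels are the two truth values of that variable. For a clause, they are the satisfying assignments of its variables. Labels of adjacent terminals are *compatible* if they agree on the shared variable. The formula is satisfiable exactly when we can choose one label per terminal so that adjacent terminals have compatible labels.

The network $G$ has a vertex for each terminal $i$ and a vertex $(i,\lambda)$ for each of its labels. A *long* edge of cost $m+1$ joins $i$ to each $(i,\lambda)$. A *short* edge of cost 1 joins each two compatible labels of adjacent terminals $i$ and $j$; we say that it lies *over* $ij$. A compatible choice of labels gives a connected solution of cost $K=(m+1)|W|+m$.

Conversely, suppose $\mathrm{OPT}\le K$. By Theorem 4 and the remark in Section 2, there are trees $T_i\ni i$ of total cost at most $K$ such that adjacent trees intersect. For each $i$, either $T_i$ contains a long edge at $i$, or $T_i=\{i\}$ and the trees of at least two neighbours contain one. The budget allows only $|W|$ long edges, counted with multiplicity. Hence each $T_i$ consists of one long edge, from $i$ to some $(i,\lambda_i)$, and a tree of short edges. There are at most $m$ short edges in total, again counted with multiplicity.

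Call $i$ *heavy* if $T_i$ has at least four short edges. If $ij\in E(H)$ has no heavy end, then $T_i\cup T_j$ contains a path of at most six short edges from $(i,\lambda_i)$ to $(j,\lambda_j)$. This path projects to an $i$-$j$-walk in $H$, which must use $ij$ because of the girth. So $T_i\cup T_j$ contains an edge over $ij$.

A heavy terminal has at least four short edges and is incident to at most three edges of $H$. The number of short edges is therefore at least $m$ plus the number of heavy terminals. So no terminal is heavy, and exactly one short edge is used over each edge of $H$.

The walk considered above thus repeats no edge. Its length is at most six, so by the girth it is the single edge $ij$. Hence $\lambda_i$ and $\lambda_j$ are compatible for every $ij\in E(H)$, and the formula is satisfiable. ◀

## 6 Conclusion

For bipartite supports, the capped hose problem reduces to placing hubs, and this can be done efficiently when the degree and treewidth are bounded. Bipartiteness enters twice: it makes (2) integral, and it separates the pieces being dissolved from those being merged.

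On odd cycles, Lemma 10 replaces the first of these properties. The rotation replaces the second only for uniform capacities. It remains open whether the embedding algorithm is optimal on all odd cycles, and whether the factor 2 in Corollary 8 can be replaced by an exact algorithm.
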